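# NEARLY OPTIMAL PROJECTION ALGORITHMS FOR A FIXED NUMBER OF COUPLED VARIATIONAL INEQUALITIES OF TYPE P

Claude

*Autonomous unpublished manuscript*

*We study a system of $m$ variational inequalities coupled through a Lipschitz, possibly nonmonotone, operator on a product of Hilbert spaces, with $m$ fixed. Under a uniform P condition with condition number $\kappa$, a projection algorithm reaches relative accuracy $\varepsilon$ after $O(\kappa\log^{m+1}(2\kappa)\log(2\kappa/\varepsilon))$ evaluations, in any dimension. Up to powers of $\log\kappa$, this is the optimal cost of a strongly monotone problem. For solvable Cartesian $P_*$ systems, a second algorithm converges strongly, with residual $O(N^{-1}\log^{m+3}N)$ after $N$ evaluations. For solvable Cartesian $P_0$ systems in infinite dimension, no deterministic method based on operator values always converges to a solution, even weakly.*

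**Keywords:** generalized variational inequality, uniform P-function, projection algorithm, oracle complexity, strong convergence.

**MSC2010:** 47J20, 47J25, 90C33, 90C60.

## 1. Introduction

Consider real Hilbert spaces $\mathcal H_1,\dots,\mathcal H_m$ and nonempty closed convex sets $\mathcal C_i\subset\mathcal H_i$. Put $\mathcal H=\prod_i\mathcal H_i$ and $\mathcal C=\prod_i\mathcal C_i$. Given operators $\mathcal A_i\colon\mathcal C\to\mathcal H_i$ and $\psi_i\colon\mathcal C_i\to\mathcal C_i$, we look for a common solution $x\in\mathcal C$ of the generalized variational inequalities

$$\langle\mathcal A_ix,\psi_i(y_i)-\psi_i(x_i)\rangle\ge0,\quad\forall y_i\in\mathcal C_i,\quad i=1,\dots,m.\tag{1}$$

When the $\psi_i$ are strongly monotone and onto, a change of variables turns (1) into the partitioned variational inequality

$$\langle F_ix,y_i-x_i\rangle\ge0,\quad\forall y_i\in\mathcal C_i,\quad i=1,\dots,m.\tag{2}$$

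We write $F=(F_1,\dots,F_m)$ and let $\Omega$ be the solution set of (2). The standard example is the Nash equilibrium problem for $m$ players [4].

Suppose that $F$ is $L$-Lipschitz. If it is also $\mu$-strongly monotone, then Korpelevich's iteration [11],

$$y^n=\operatorname{proj}_{\mathcal C}[x^n-\tau Fx^n],\qquad x^{n+1}=\operatorname{proj}_{\mathcal C}[x^n-\tau Fy^n],$$

and related methods reach relative accuracy $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ steps, where $\kappa=L/\mu$; see [18, 23]. For monotone equations the optimal residual after $N$ evaluations is of order $1/N$ [25].

Yao, Postolache and Yao [24] gave a strongly convergent method for a common solution of two generalized variational inequalities. They assumed that both operators are inverse strongly $\psi$-monotone, and asked how this could be weakened. Known relaxations of monotonicity include fixed weights [10, 20], the Minty condition [7], negative comonotonicity [6] and monotonicity relative to a given map [12].

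A system allows a relaxation of a different kind: *for each pair of points, only one of the operators has to behave monotonically, and which one may depend on the pair.* This is the classical P property [16], [4, Section 3.5]. Its uniform version gives a unique, stable solution, but the usual projection methods can diverge (Example 2.1). Best response methods converge under stronger conditions of diagonal dominance type [19, 21]. Descent on a merit function uses derivatives of $F$ [8]. One can also eliminate the blocks one after another, in the spirit of the nested monotonicity of Cohen and Chaplais [1]. The costs of the levels then multiply, so the power of $\kappa$ in the resulting bound grows with $m$.

Prompted by the question in [24], we show that for fixed $m$ the loss of monotonicity costs only logarithmic factors. For a Lipschitz operator $F$ we prove the following.

- Under a uniform P condition, (2) can be solved with a number of evaluations that is linear in $\kappa$ up to logarithms (Theorem 3.1). The condition is equivalent to Lipschitz stability of the solution under all product constraints (Lemma 2.1).
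- Under the Cartesian $P_*$ condition and $\Omega\ne\emptyset$, there is a strongly convergent algorithm with the optimal monotone residual rate, up to logarithms (Theorem 3.2).
- Under the Cartesian $P_0$ condition, small residuals can still be reached on bounded sets at polynomial cost. In infinite dimension, no deterministic method guarantees convergence to a solution (Theorem 3.3).

The bounds are independent of the dimensions of the $\mathcal H_i$ and require no differentiability. They grow at least exponentially with $m$, so they concern a few large blocks. We know of no earlier bound that is nearly linear in $\kappa$ for nonlinear uniform P problems, even with two blocks.

Our method gives each block its own step size. At every iteration the step sizes are chosen so that the blocks that move appreciably end with nearly equal residuals. Keeping active residuals equal is the idea behind Lemke's path [13] and least angle regression [2]. The main observation here is that the right step sizes solve a problem of type P in only $m$ real variables. We solve it by nested bisection, a device used for contractions in [5, 22].

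## 2. Notation and Lemmas

Subscripts denote blocks and superscripts denote iterates. Besides the Hilbert norm of $\mathcal H$ we use $\|v\|_\infty=\max_i\|v_i\|$. Logarithms are to base 2. The symbol $c_m$ denotes a constant depending only on $m$, not necessarily the same at each occurrence. For $x,y\in\mathcal C$ set

$$q_i(x,y)=\langle F_ix-F_iy,x_i-y_i\rangle .$$

**Definition 2.1.** *Let $\mu>0$ and $K\ge1$. We say that $F\colon\mathcal C\to\mathcal H$ has*

- *the $P_0$ property if for all $x\ne y$ there is an $i$ with $x_i\ne y_i$ and $q_i(x,y)\ge0$;*
- *the $P_*$ property with constant $K$ if for all $x,y$ there are weights $\omega_i\in[1,K]$, which may depend on $x$ and $y$, with $\sum_i\omega_iq_i(x,y)\ge0$;*
- *the uniform P property with modulus $\mu$ if for all $x\ne y$ there is an $i$ with*

$$x_i\ne y_i\quad\text{and}\quad q_i(x,y)\ge\mu\|x_i-y_i\|\,\|x-y\|.\tag{3}$$

The customary uniform P condition, $\max_iq_i(x,y)\ge\mu\|x-y\|^2$, implies (3). The second property is the Cartesian $P_*$ condition [9, 14] with handicap $(K-1)/4$. For $K=1$ it is monotonicity.

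**Example 2.1.** (a) Take $\mathcal C=\mathbb R^3$ with scalar blocks and $F=I+4S$, where $S$ is a cyclic permutation matrix. The principal minors equal 1 or 65, so $F$ is a P-matrix and has the uniform P property. Two of its eigenvalues are $-1\pm2\sqrt3\,\mathrm i$. Thus $F$ is monotone in no inner product. The projection, extragradient and proximal point methods with a small constant step diverge from almost every initial point.

(b) Let $G_1,G_2$ be monotone, let $b_i\in\mathcal H_i$, and let $\varphi,\chi\colon\mathbb R\to\mathbb R$ have difference quotients in $[1,K]$. Then

$$F_1x=G_1x_1+\varphi(\langle b_2,x_2\rangle)b_1,\qquad F_2x=G_2x_2-\chi(\langle b_1,x_1\rangle)b_2$$

has the $P_*$ property. Indeed, the coupling terms cancel when $\omega_1$ and $\omega_2$ are the difference quotients of $\chi$ and $\varphi$, respectively.

Let $N_{\mathcal C}$ be the normal cone and put $M=F+N_{\mathcal C}$, so that $\Omega=M^{-1}0$. The *residual* of $x\in\mathcal C$ is

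$$r(x)=\inf\{\|v\|_\infty:v\in Mx\}.$$

The graph of $M$ is norm closed when $F$ is continuous. Since each $N_{\mathcal C_i}$ is monotone,

$$\langle u_i-v_i,x_i-y_i\rangle\ge q_i(x,y),\quad\forall u\in Mx,\ v\in My,\ i=1,\dots,m.\tag{4}$$

The first lemma is a quantitative form of the known connection between P properties and unique solvability [4, 15].

**Lemma 2.1.** *The operator $F$ has the uniform P property with modulus $\mu$ if and only if, for every product $\mathcal D$ of nonempty closed convex sets $\mathcal D_i\subset\mathcal C_i$,*

$$\mu\|x-y\|\le\|u-v\|_\infty\quad\text{whenever } u\in Fx+N_{\mathcal D}(x),\ v\in Fy+N_{\mathcal D}(y).\tag{5}$$

*Proof.* Inequality (4) holds with $\mathcal D$ in place of $\mathcal C$, so (3) implies (5).

Conversely, let $x\ne y$, and take $\mathcal D_i=[x_i,y_i]$ and $v=Fy$. If $x_i=y_i$, put $u_i=v_i$. Otherwise put

$$n_i=\frac{x_i-y_i}{\|x_i-y_i\|},\qquad\alpha_i=\langle F_ix-F_iy,n_i\rangle,\qquad u_i=v_i+\max\{\alpha_i,0\}\,n_i .$$

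Then $\langle u_i-F_ix,n_i\rangle\ge0$, so $u\in Fx+N_{\mathcal D}(x)$. By (5), some $\alpha_i$ is at least $\mu\|x-y\|$, which is (3). □

Next we estimate the effect of Tikhonov regularization. For its use with $P_0$ functions, see [3].

**Lemma 2.2.** *Let $F$ be $L$-Lipschitz, $a\in\mathcal C$ and $0<t\le L$. The operator $x\mapsto Fx+t(x-a)$ has the uniform P property*

(i) *with modulus $t/\sqrt{mK}$, if $F$ has the $P_*$ property with constant $K$;*

(ii) *with modulus $L\beta^m$, where $\beta=t/(2L\sqrt m)$, if $F$ has the $P_0$ property.*

*Proof.* Fix $x\ne y$ and write $q_i=q_i(x,y)$, $h_i=\|x_i-y_i\|$ and $h=\|x-y\|$. Regularization replaces $q_i$ by $q_i+th_i^2$.

(i) Put $W^2=\sum_i\omega_ih_i^2$. Then $h\le W$ and $\sum_i\omega_ih_i\le\sqrt{mK}\,W$. Hence

$$\sum_i\omega_i\Big(q_i+th_i^2-\frac{t}{\sqrt{mK}}\,h_ih\Big)\ge0 .$$

The terms with $h_i=0$ vanish, so some term with $h_i>0$ is nonnegative.

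(ii) Put $\tau_j=\beta^jh/\sqrt m$. The largest $h_i$ is at least $\tau_0$. So for some $j\in\{0,\dots,m-1\}$ the interval $[\tau_{j+1},\tau_j)$ contains none of the $h_i$. Define $z_i=y_i$ if $h_i\ge\tau_j$, and $z_i=x_i$ otherwise. Then $z\ne x$ and

$$L\|z-y\|\le L\sqrt m\,\tau_{j+1}=t\tau_j/2 .$$

The $P_0$ property for the pair $x,z$ gives an $i$ with $h_i\ge\tau_j$ and $q_i(x,z)\ge0$. For this index,

$$q_i+th_i^2\ge h_i(th_i-L\|z-y\|)\ge h_i\,t\tau_{m-1}/2=L\beta^mh_ih.\qquad\square$$

For $f\colon[0,1]^k\to\mathbb R^k$, call $s^*$ a *box solution* if $f_i(s^*)\ge0$ whenever $s_i^*<1$, and $f_i(s^*)\le0$ whenever $s_i^*>0$.

**Lemma 2.3.** *Let $\Lambda\ge2$ and let $f\colon[0,1]^k\to\mathbb R^k$ satisfy*

(i) $\|f(s)-f(s')\|_\infty\le\Lambda\|s-s'\|_\infty$;

(ii) *for $s\ne s'$ there is an $i$ with $s_i\ne s_i'$ and $(f_i(s)-f_i(s'))(s_i-s_i')\ge(s_i-s_i')^2$.*

*Then $f$ has a unique box solution $s^*$. For $0<\theta\le1/\Lambda$, a point $s\in[0,1]^k$ with $\|s-s^*\|_\infty\le\theta$ can be found from at most $c_k\log^k(1/\theta)$ values of $f$, each known with error at most $\theta^{c_k}$.*

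*Proof.* For $k=1$, the function $f$ is continuous and its difference quotients are at least 1. So $s^*$ exists and is unique. Use values with error at most $\theta^2\le\theta/2$. A nonnegative computed value at $s$ implies $s^*\le s+\theta/2$, and a negative one implies $s^*\ge s-\theta/2$. Bisection on the computed signs therefore keeps $s^*$ within $\theta/2$ of the current interval. After $\lceil\log(1/\theta)\rceil$ steps the midpoint has the required accuracy.

Let $k>1$. For $\xi\in[0,1]^{k-1}$, let $\sigma(\xi)$ be the box solution of $f_k(\xi,\cdot)$. Writing $\sigma=\sigma(\xi)$ and $\sigma'=\sigma(\xi')$, we have

$$(f_k(\xi,\sigma)-f_k(\xi',\sigma'))(\sigma-\sigma')\le0.\tag{6}$$

Together with (i) and (ii), this gives

$$|\sigma-\sigma'|^2\le(f_k(\xi,\sigma)-f_k(\xi,\sigma'))(\sigma-\sigma')\le\Lambda\|\xi-\xi'\|_\infty|\sigma-\sigma'|.$$

So $\sigma$ is $\Lambda$-Lipschitz, and $g(\xi)=(f_i(\xi,\sigma(\xi)))_{i<k}$ is $\Lambda^2$-Lipschitz. The map $g$ also satisfies (ii), because (6) excludes the index $k$. The box solutions of $f$ are exactly the points $(\xi^*,\sigma(\xi^*))$ with $\xi^*$ a box solution of $g$. Existence and uniqueness follow by induction.

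Also by induction, $\xi^*$ is found within $\theta^3$ from $c_{k-1}(3\log(1/\theta))^{k-1}$ values of $g$ with error $\theta'=\theta^{3c_{k-1}}$. To obtain one such value, compute $\sigma(\xi)$ within $\theta^2\theta'\le\theta'/(2\Lambda)$ by the case $k=1$, and then evaluate $f$ with error $\theta'/2$. Finally, compute $\sigma$ within $\theta^2$ at the approximation of $\xi^*$. The error in the last coordinate is at most $\theta^2+\Lambda\theta^3\le\theta$. The number of values and their accuracy have the stated form. □

## 3. Main results

Throughout this section $F\colon\mathcal C\to\mathcal H$ is $L$-Lipschitz. One *evaluation* consists of one value of $F$ and one projection onto $\mathcal C$. The constants in the hypotheses are known to the algorithms.

We begin with the uniform P property with modulus $\mu\le L$. Set

$$\kappa=\frac L\mu,\qquad\lambda=\frac1{2L},\qquad\eta=\frac1{12\kappa},\qquad\gamma=6\kappa\sqrt m,\qquad\Lambda=13\gamma^3,$$

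and note that $\sqrt m=2\gamma\eta$. To each $s\in[0,1]^m$ we attach the step sizes

$$d_i=\lambda\Big(s_i+\frac{1-s_i}{\gamma}\Big)\in[\lambda/\gamma,\lambda].$$

Given $x\in\mathcal C$, start from $y^0=x$ and compute, for $j\ge1$,

$$\begin{cases}y_i^j=\operatorname{proj}_{\mathcal C_i}[x_i-d_iF_iy^{j-1}],\\[2pt] w_i^j=(x_i-y_i^j)/d_i+F_iy^j-F_iy^{j-1}.\end{cases}\tag{7}$$

**Remark 3.1.** The characterization of the projection gives $w^j\in My^j$. The map $T_s\colon y^{j-1}\mapsto y^j$ is a contraction of $\mathcal C$ with factor $\lambda L=1/2$. Hence $(y^j,w^j)$ converges to a pair $(y(s),w(s))$ with

$$w(s)\in My(s),\qquad y_i(s)=x_i-d_iw_i(s).\tag{8}$$

**Algorithm 3.1.** *For a given $a\in\mathcal C$, put*

$$x^0=\operatorname{proj}_{\mathcal C}[a-\lambda Fa],\qquad v^0=\frac{a-x^0}{\lambda}+Fx^0-Fa,\qquad\rho_n=(1-\eta)^n\|v^0\|_\infty .$$

*If $v^0=0$, keep $(x^n,v^n)=(x^0,0)$. Otherwise perform the following steps for $n\ge0$, with $x=x^n$ in (7).*

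(a) *Use Lemma 2.3 to find $s$ within $1/(2\Lambda)$ of the box solution of*

$$f_i(s)=s_i+\frac{(1-3\eta)\rho_n-\|w_i(s)\|}{\eta\rho_n},\qquad i=1,\dots,m.\tag{9}$$

*The values of $f$ are approximated by means of (7).*

(b) *Run (7) with this $s$ up to $j=\lceil\log(2\Lambda)\rceil$, and set $(x^{n+1},v^{n+1})=(y^j,w^j)$.*

**Theorem 3.1.** *Let $F$ be $L$-Lipschitz and have the uniform P property with modulus $\mu\le L$. Then (2) has a unique solution $p$, and Algorithm 3.1 is well defined. It satisfies $v^n\in Mx^n$ and*

$$\mu\|x^n-p\|\le\|v^n\|_\infty\le8L\Big(1-\frac1{12\kappa}\Big)^n\|a-p\|.\tag{10}$$

*Each iteration uses at most $c_m\log^{m+1}(2\kappa)$ evaluations. In particular, for $0<\varepsilon<1$, the iterate with $n=\lceil12\kappa\log(8\kappa/\varepsilon)\rceil$ satisfies $\|v^n\|_\infty\le\mu\varepsilon\|a-p\|$ and $\|x^n-p\|\le\varepsilon\|a-p\|$, and it costs at most*

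$$c_m\,\kappa\,\log^{m+1}(2\kappa)\,\log(2\kappa/\varepsilon)$$

*evaluations.*

*Proof.* We show by induction that $v^n\in Mx^n$ and $\|v^n\|_\infty\le\rho_n$. This holds for $n=0$, and there is nothing more to show if $v^0=0$. Assume it for $n$, and write $x,v,\rho$ for $x^n,v^n,\rho_n$, where $\rho>0$.

*Step 1: $f$ is $\Lambda$-Lipschitz and cheap to evaluate.* Since $v_i-F_ix\in N_{\mathcal C_i}(x_i)$, we have $x_i=\operatorname{proj}_{\mathcal C_i}[x_i+d_i(v_i-F_ix)]$. Thus $\|T_sx-x\|\le\lambda\sqrt m\,\rho$. By the contraction property and (8),

$$\|y(s)-x\|\le2\lambda\sqrt m\,\rho,\qquad\|w(s)\|\le2\gamma\sqrt m\,\rho=4\gamma^2\eta\rho.\tag{11}$$

Both $\|y^j-y(s)\|$ and $\|y^j-y^{j-1}\|$ are at most $2^{1-j}\lambda\sqrt m\,\rho$. Hence

$$\|w^j-w(s)\|\le2^{1-j}\sqrt m\,\rho\,(\gamma+\tfrac12)\le2^{-j}\Lambda\eta\rho.\tag{12}$$

Let $d,y,w$ and $d',y',w'$ correspond to $s$ and $s'$. We have $y_i=\operatorname{proj}_{\mathcal C_i}[y_i+d_i'(w_i-F_iy)]$, so

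$$\|(T_{s'}y)_i-y_i\|\le\|x_i-y_i-d_i'w_i\|=|d_i-d_i'|\,\|w_i\|.$$

It follows that $\|y-y'\|\le2\lambda\|w\|\,\|s-s'\|_\infty$. Moreover, (8) gives

$$d_i'(w_i-w_i')=(d_i'-d_i)w_i+y_i'-y_i .$$

Using (11), we obtain

$$\|w-w'\|\le3\gamma\|w\|\,\|s-s'\|_\infty\le12\gamma^3\eta\rho\,\|s-s'\|_\infty.\tag{13}$$

So $f$ satisfies condition (i) of Lemma 2.3.

*Step 2: $f$ satisfies condition (ii) of Lemma 2.3.* Let $s\ne s'$. By (9), it suffices to find an $i$ with

$$d_i\ne d_i'\quad\text{and}\quad(d_i-d_i')(\|w_i\|-\|w_i'\|)\le0.\tag{14}$$

If $y=y'$, then $d_i\|w_i\|=d_i'\|w_i'\|$ for all $i$, and any $i$ with $d_i\ne d_i'$ will do. If $y\ne y'$, then (3), (4) and (8) give an $i$ with

$$\begin{aligned}0<\langle w_i-w_i',y_i-y_i'\rangle&=-\langle w_i-w_i',d_iw_i-d_i'w_i'\rangle\\&=-\frac{d_i+d_i'}2\|w_i-w_i'\|^2-\frac{d_i-d_i'}2\big(\|w_i\|^2-\|w_i'\|^2\big).\end{aligned}$$

This implies (14).

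*Step 3: at the box solution, every block residual is at most $(1-2\eta)\rho$.* Let $s^*$ be the box solution. Write $y=y(s^*)$, $w=w(s^*)$ and $I=\{i:s_i^*>0\}$. By (9),

$$\|w_i\|\ge(1-3\eta+\eta s_i^*)\rho\ \text{ if } i\in I,\qquad\|w_i\|\le(1-2\eta)\rho\ \text{ if } s_i^*<1.\tag{15}$$

It remains to exclude the case $s_l^*=1$ for some $l$. Suppose that it occurs. Define $z\in\mathcal C$ by $z_i=x_i$ for $i\in I$ and $z_i=y_i$ otherwise. For $i\notin I$ we have $d_i=\lambda/\gamma$ and $\|w_i\|\le\rho$. Therefore

$$\|Fz-Fx\|\le L\sqrt m\,\lambda\rho/\gamma=\eta\rho.\tag{16}$$

Since $d_l=\lambda$ and $\eta\le1/12$, (15) yields

$$\mu\|y-z\|\ge\mu\lambda\|w_l\|\ge\frac{(1-2\eta)\rho}{2\kappa}\ge5\eta\rho.\tag{17}$$

Apply (3) to the pair $y,z$. The resulting index $i$ has $y_i\ne z_i$, so $i\in I$ and $z_i=x_i$. Using (4), (16), (8) and (15), we get

$$\begin{aligned}\mu\|y_i-x_i\|\,\|y-z\|&\le\langle F_iy-F_iz,y_i-x_i\rangle\\&\le\langle w_i-v_i,y_i-x_i\rangle+\eta\rho\|y_i-x_i\|\\&\le(-\|w_i\|+\rho+\eta\rho)\,\|y_i-x_i\|\\&\le4\eta\rho\,\|y_i-x_i\|.\end{aligned}$$

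This contradicts (17). Hence all $s_i^*<1$, and $\|w(s^*)\|_\infty\le(1-2\eta)\rho$.

*Step 4: conclusion.* By (12), (13) and the choices in the algorithm, $\|v^{n+1}-w(s^*)\|\le\eta\rho$. Thus $\|v^{n+1}\|_\infty\le\rho_{n+1}$, and $v^{n+1}\in Mx^{n+1}$ by Remark 3.1. The induction is complete.

Part (a) needs $c_m\log^m(2\Lambda)$ values of $f$ with error $(2\Lambda)^{-c_m}$. By (12), each of them, and also part (b), takes at most $c_m\log(2\Lambda)$ evaluations. Since $\log(2\Lambda)\le c_m\log(2\kappa)$, the cost of an iteration is as stated.

By (5), $\mu\|x^n-x^k\|\le\rho_n+\rho_k$. So $x^n$ converges to some $p$, which belongs to $\Omega$ because the graph of $M$ is closed. Uniqueness and the first inequality in (10) also follow from (5).

Finally, $p=\operatorname{proj}_{\mathcal C}[p-\lambda Fp]$ gives $\|x^0-p\|\le\frac32\|a-p\|$. Hence $\|v^0\|\le3L\|a-x^0\|\le8L\|a-p\|$, which proves (10). The last assertion follows from $(1-\eta)^n\le2^{-\eta n}$. □

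For lower bounds we use the following model. A *deterministic method* knows $\mathcal C$ and the constants of the problem class. At time $n\ge0$ it chooses a query $x^n\in\mathcal C$ and an output $z^n\in\mathcal C$ as arbitrary functions of $Fx^0,\dots,Fx^{n-1}$.

**Remark 3.2.** For fixed $m$, Theorem 3.1 is optimal up to powers of $\log(2\kappa)$. This follows from the classical resisting oracle argument [17], which we recall. Let $\mathcal C_1=\mathcal H_1=\ell^2$ and let the other blocks be trivial. At time $n$ choose a unit vector $e_n$ orthogonal to the earlier $e_k$ and to all queries and outputs up to time $n$. With $\kappa\ge2$ and $\theta=(\kappa-1)/(\kappa+1)$, put

$$Fx=\frac{L+\mu}2\Big(x-\theta\sum_{k\ge0}\langle x,e_k\rangle e_{k+1}-e_0\Big).$$

The value $Fx^n$ involves only $e_0,\dots,e_n$, so the construction is consistent. This operator is $\mu$-strongly monotone and $L$-Lipschitz, and its zero is $p=\sum_k\theta^ke_k$. Hence $\|z^n-p\|\ge\theta^n\|p\|$. Starting from $a=0$, relative accuracy $\varepsilon$ therefore requires at least a constant times $\kappa\log(1/\varepsilon)$ evaluations.

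We now assume only the $P_*$ property with constant $K$. For $n\ge1$ and $a\in\mathcal C$, put $t_n=2^{-n}L$ and consider the operator $x\mapsto Fx+t_n(x-a)$. It is $2L$-Lipschitz. By Lemma 2.2(i), Theorem 3.1 applies to it with condition number $\kappa_n=2^{n+1}\sqrt{mK}$. Let $J_na$ be the solution of its variational inequality. Let $S_na$ be the approximation given by Theorem 3.1 with initial point $a$ and $\varepsilon=2^{-n}$.

To make the whole output sequence converge, we keep a list of anchors and discard those that turn out to be far from $\Omega$. The bookkeeping is that of a finite injury argument in computability theory.

**Algorithm 3.2.** *Start with the list $(a^0)$, where $a^0\in\mathcal C$. At stage $n\ge1$, with current list $(a^0,\dots,a^k)$, compute all the points $S_na^l$. Let $j\in\{0,\dots,k\}$ be the largest index such that*

$$\|S_na^l-a^l\|\le2^{-l}\|a^1-a^0\|\quad\text{for all }1\le l\le j.\tag{18}$$

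*Output $z^n=S_na^j$ and replace the list by $(a^0,\dots,a^j,z^n)$.*

**Theorem 3.2.** *Let $F$ be $L$-Lipschitz and have the $P_*$ property with constant $K$. Assume $\Omega\ne\emptyset$ and put $R=\operatorname{dist}(a^0,\Omega)$. Then the sequence $\{z^n\}$ of Algorithm 3.2 converges strongly to a point of $\Omega$. If the first $n$ stages use $N$ evaluations, then*

$$r(z^n)\le c\,LR\,\frac{\log^{m+3}N}{N},$$

*where $c$ depends only on $m$ and $K$.*

*Proof.* Fix $a\in\mathcal C$. Write $y^n=J_na$ and $u^n=t_n(a-y^n)$, so that $u^n\in My^n$. For $p\in\Omega$, the $P_*$ property and (4) give weights $\omega_i\in[1,K]$ with

$$\sum_i\omega_i\langle a_i-y_i^n,y_i^n-p_i\rangle\ge0.\tag{19}$$

Hence $\sum_i\omega_i\|a_i-y_i^n\|^2\le\sum_i\omega_i\|a_i-p_i\|^2$, and so $\|J_na-a\|\le\sqrt K\operatorname{dist}(a,\Omega)$. The regularized operator has modulus at most $t_n$ in Lemma 2.2(i), so Theorem 3.1 yields

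$$\|S_na-a\|\le\tfrac32\sqrt K\operatorname{dist}(a,\Omega),\qquad r(S_na)\le2t_n\sqrt K\operatorname{dist}(a,\Omega).\tag{20}$$

We claim that

$$\operatorname{dist}(S_na,\Omega)\to0.\tag{21}$$

The sequence $\{y^n\}$ is bounded and $u^n\to0$. Take any subsequence that converges weakly, say to $p$. Apply the $P_*$ property and (4) to $(y^n,u^n)$ and $(y^k,u^k)$. Keep $n$ fixed and let $k\to\infty$ along a further subsequence on which the weights converge. This gives (19) for the weak limit $p$, with weights depending on $n$. Consequently,

$$\|y^n-p\|^2\le K\sum_i|\langle a_i-p_i,y_i^n-p_i\rangle|.$$

The right side tends to zero along the chosen subsequence. So this subsequence converges strongly, and $p\in\Omega$. Thus $\operatorname{dist}(y^n,\Omega)\to0$. Since $\|S_na-y^n\|\le2^{-n}\|a-y^n\|$, (21) follows.

Every list produced by the algorithm satisfies

$$\|a^{l+1}-a^l\|\le2^{-l}\|a^1-a^0\|.\tag{22}$$

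Indeed, this holds by (18) when $a^{l+1}$ is appended, and the removal of an entry removes all later ones. By (20) and (22), every entry is within $3\sqrt KR$ of $a^0$, and hence within $4\sqrt KR$ of $\Omega$. Applying (20) again, we obtain

$$r(z^n)\le8KLR\,2^{-n}.\tag{23}$$

Stage $n$ treats at most $n$ entries, each at a cost of $O(2^nn^{m+2})$ evaluations by Theorem 3.1. So $N=O(2^nn^{m+3})$, with a constant depending on $m$ and $K$. If $n\le\log N$, this gives $2^{-n}=O(N^{-1}\log^{m+3}N)$. If $n>\log N$, then $2^{-n}<1/N$. The rate now follows from (23).

It remains to prove convergence. If $R=0$, all outputs equal $a^0$. Let $R>0$. We show that each position of the list changes only finitely often.

A new entry in position 1 has the form $a^1=S_na^0$. If it is inserted at a sufficiently late stage, then (21) and $R>0$ give

$$\tfrac32\sqrt K\operatorname{dist}(a^1,\Omega)\le\tfrac12\|a^1-a^0\|.$$

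By (20), such an entry passes its test in (18) at all later stages. So position 1 is eventually constant. Its final value differs from $a^0$, since otherwise (18) would give $S_na^0=a^0$ for all large $n$, contrary to (21).

Suppose that positions $0,\dots,l$ have become constant, where $l\ge1$. A new entry in position $l+1$ has the form $S_na^l$. By (21), one inserted sufficiently late satisfies

$$\tfrac32\sqrt K\operatorname{dist}(a^{l+1},\Omega)\le2^{-l-1}\|a^1-a^0\|,$$

and by (20) it is never removed. So position $l+1$ is eventually constant as well.

Once position $l\ge1$ is constant, (22) shows that all later outputs lie within $2^{1-l}\|a^1-a^0\|$ of $a^l$. Hence $\{z^n\}$ is a Cauchy sequence. Its limit belongs to $\Omega$ by (23). □

A residual of order $LR/N$ is unavoidable for deterministic methods already for monotone affine equations [25, Theorems 3 and 4]. So the rate in Theorem 3.2 is optimal up to the logarithmic factor. The next theorem describes what happens under the $P_0$ property alone.

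**Theorem 3.3.** (i) *Let $F$ be $L$-Lipschitz with the $P_0$ property, and let $\mathcal C$ have diameter at most $D<\infty$. For $0<\varepsilon\le LD/2$, a point $x$ with $r(x)\le\varepsilon$ can be found with at most $c_m(LD/\varepsilon)^m\log^{m+2}(LD/\varepsilon)$ evaluations.*

(ii) *Let $m=2$, let $\mathcal C_1$ be the closed unit ball of $\ell^2$, and let $\mathcal C_2=[-1,1]$. For every deterministic method there is an affine 2-Lipschitz operator $F$ with the $P_0$ property and $\Omega\ne\emptyset$ for which the outputs do not converge weakly to a point of $\Omega$.*

*Proof.* (i) Take $a\in\mathcal C$ and $t=\varepsilon/(2D)$. By Lemma 2.2(ii), the operator $x\mapsto Fx+t(x-a)$ has a uniform P modulus $\mu\le t$ with $2L/\mu\le c_m(LD/\varepsilon)^m$. Apply Theorem 3.1 to it with relative accuracy $1/2$. The resulting point satisfies $r(x)\le\mu D/2+tD\le\varepsilon$, at the stated cost.

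(ii) We construct $F$ while the method runs. Put $j_{-1}=0$ and $\sigma_{-1}=1/16$. Call the time $n\ge0$ a *switch* if the second component of the output satisfies

$$|z_2^n+\operatorname{sgn}\sigma_{n-1}|<\tfrac12 .$$

Let $j_n$ be the number of switches up to time $n$, and set

$$\sigma_n=(-1)^{j_n}4^{-j_n-2},\qquad b_n=\begin{cases}2^{-j_n-2},&n\text{ is a switch},\\2^{-n-2},&\text{otherwise}.\end{cases}$$

Choose a unit vector $e_n\in\ell^2$ orthogonal to $e_0,\dots,e_{n-1}$ and to $x_1^0,\dots,x_1^n$. Put $\xi_{-1}\equiv1$ and $\xi_k(u)=\langle u,e_k\rangle/b_k$ for $k\ge0$. Define

$$h(u)=\frac12\sum_{k\ge0}16^{-k-2}\big(\xi_k(u)-\xi_{k-1}(u)\big)^2,$$

$$F_1x=\nabla h(x_1),\qquad F_2x=\sigma_{-1}+\sum_{k\ge0}(\sigma_k-\sigma_{k-1})\,\xi_k(x_1).$$

Since $\xi_k(x_1^n)=0$ for $k\ge n$, the answer $Fx^n$ depends only on choices made up to time $n$. The construction is therefore consistent.

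We have $b_k\ge2^{-k-3}$, so $F_1$ is affine with Lipschitz constant at most $\sum_k16^{-k-2}\cdot2\cdot4^{k+3}<1$. The quotient $|\sigma_k-\sigma_{k-1}|/b_k$ equals $5\cdot2^{-j-2}$ at the $j$-th switch and vanishes at other times. The sum of its squares is less than 1, so $F_2$ is affine and 1-Lipschitz.

If $x_1\ne y_1$, then $q_1(x,y)\ge0$ because $h$ is convex. If $x_1=y_1$, then $q_2(x,y)=0$. Thus $F$ has the $P_0$ property.

The point $\sum_kb_ke_k$ lies in $\mathcal C_1$, and $h$ vanishes there. So the first inequality of (2) holds exactly when $\xi_k(x_1)=1$ for all $k$. At such points $F_2x=\sigma:=\lim_k\sigma_k$. Hence $\Omega\ne\emptyset$, and if $\sigma\ne0$, every solution has $x_2=-\operatorname{sgn}\sigma$.

If there are finitely many switches, then $\sigma\ne0$ and $|z_2^n+\operatorname{sgn}\sigma|\ge1/2$ for all large $n$. If there are infinitely many, then $z_2^n>1/2$ and $z_2^n<-1/2$ both occur infinitely often. In neither case does $z^n$ converge weakly to a solution. □

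We return to the generalized inequalities. Write $\psi(x)=(\psi_i(x_i))_i$ and $\mathcal A=(\mathcal A_i)_i$.

**Corollary 3.1.** *Assume that:*

(i) *each $\psi_i$ is $\delta$-strongly monotone and maps $\mathcal C_i$ onto $\mathcal C_i$;*

(ii) *$\|\mathcal Ax-\mathcal Ay\|\le L\|\psi(x)-\psi(y)\|$ for all $x,y\in\mathcal C$;*

(iii) *for all $x,y\in\mathcal C$ there are $\omega_i\in[1,K]$ with $\sum_i\omega_i\langle\mathcal A_ix-\mathcal A_iy,\psi_i(x_i)-\psi_i(y_i)\rangle\ge0$;*

(iv) *system (1) has a solution.*

*Apply Algorithm 3.2 to $F=\mathcal A\circ\psi^{-1}$. Then $\psi^{-1}(z^n)$ converges strongly to a solution of (1), and the residual bound of Theorem 3.2 holds, each evaluation now including one inversion of $\psi$.*

*Proof.* By (i), $\psi$ is a bijection of $\mathcal C$ whose inverse is $(1/\delta)$-Lipschitz. A point $x$ solves (1) exactly when $\psi(x)$ solves (2). Conditions (ii)–(iv) are the hypotheses of Theorem 3.2 for $F$. □

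**Remark 3.3.** For $m=2$, system (1) is the common solution problem of [24] for the operators $(\mathcal A_1,0)$ and $(0,\mathcal A_2)$. In Corollary 3.1 neither of them, nor their sum, has to be $\psi$-monotone. Without some product structure, condition (iii) would carry no information, since any operator and its negative satisfy it with equal weights. Unlike the method of [24], Algorithm 3.2 does not select a prescribed solution.

## 4. Conclusions

For a fixed number of blocks, Lipschitz variational inequalities with the uniform P property have the same oracle complexity as strongly monotone ones, up to logarithmic factors. Solvable $P_*$ systems with a fixed constant $K$ likewise match the monotone residual rate up to logarithms, with strong convergence. Under the $P_0$ property alone, deterministic convergence guarantees are impossible in infinite dimension.

Two questions remain open here. We do not know whether the exponent $m$ in Theorem 3.3(i) can be lowered to 1. Nor do we know whether the factor $c_m\log^{m+1}(2\kappa)$ in Theorem 3.1 can be replaced by a polynomial in $m$ and $\log\kappa$.

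## REFERENCES

[1] G. Cohen, F. Chaplais, Nested monotony for variational inequalities over product of spaces and convergence of iterative algorithms, J. Optim. Theory Appl. 59(1988), 369–390.

[2] B. Efron, T. Hastie, I. Johnstone, R. Tibshirani, Least angle regression, Ann. Statist. 32(2004), 407–499.

[3] F. Facchinei, C. Kanzow, Beyond monotonicity in regularization methods for nonlinear complementarity problems, SIAM J. Control Optim. 37(1999), 1150–1161.

[4] F. Facchinei, J.-S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, New York, 2003.

[5] J. Fearnley, S. Gordon, R. Mehta, R. Savani, Unique end of potential line, J. Comput. System Sci. 114(2020), 1–35.

[6] E. Gorbunov, A. Taylor, S. Horváth, G. Gidel, Convergence of proximal point and extragradient-based methods beyond monotonicity: the case of negative comonotonicity, arXiv:2210.13831.

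[7] K. Huang, S. Zhang, Beyond monotone variational inequalities: solution methods and iteration complexities, arXiv:2304.04153.

[8] C. Kanzow, M. Fukushima, Theoretical and numerical investigation of the D-gap function for box constrained variational inequalities, Math. Program. 83(1998), 55–87.

[9] M. Kojima, N. Megiddo, T. Noma, A. Yoshise, A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems, Lecture Notes in Comput. Sci. 538, Springer, Berlin, 1991.

[10] I.V. Konnov, Relatively monotone variational inequalities over product sets, Oper. Res. Lett. 28(2001), 21–26.

[11] G.M. Korpelevich, An extragradient method for finding saddle points and for other problems, Ekonomika i Matematicheskie Metody 12(1976), 747–756.

[12] B.K. Le, M.N. Dao, M. Théra, Solving non-monotone inclusions using monotonicity of pairs of operators, arXiv:2501.13637.

[13] C.E. Lemke, Bimatrix equilibrium points and mathematical programming, Management Sci. 11(1965), 681–689.

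[14] Z.Y. Luo, N.H. Xiu, Path-following interior point algorithms for the Cartesian $P_*(\kappa)$-LCP over symmetric cones, Sci. China Ser. A 52(2009), 1769–1784.

[15] N. Megiddo, M. Kojima, On the existence and uniqueness of solutions in nonlinear complementarity theory, Math. Program. 12(1977), 110–130.

[16] J.J. Moré, Coercivity conditions in nonlinear complementarity problems, SIAM Rev. 16(1974), 1–16.

[17] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[18] Yu. Nesterov, L. Scrimali, Solving strongly monotone variational and quasi-variational inequalities, Discrete Contin. Dyn. Syst. 31(2011), 1383–1396.

[19] J.-S. Pang, Asymmetric variational inequality problems over product sets: applications and iterative methods, Math. Program. 31(1985), 206–219.

[20] J.B. Rosen, Existence and uniqueness of equilibrium points for concave $n$-person games, Econometrica 33(1965), 520–534.

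[21] G. Scutari, F. Facchinei, J.-S. Pang, D.P. Palomar, Real and complex monotone communication games, IEEE Trans. Inform. Theory 60(2014), 4197–4231.

[22] S. Shellman, K. Sikorski, A recursive algorithm for the infinity-norm fixed point problem, J. Complexity 19(2003), 799–834.

[23] P. Tseng, On linear convergence of iterative methods for the variational inequality problem, J. Comput. Appl. Math. 60(1995), 237–252.

[24] Y. Yao, M. Postolache, J.-C. Yao, Iterative algorithms for generalized variational inequalities, U.P.B. Sci. Bull., Series A 81(2019), Iss. 2.

[25] T. Yoon, E.K. Ryu, Accelerated algorithms for smooth convex-concave minimax problems with $\mathcal O(1/k^2)$ rate on squared gradient norm, Proc. 38th International Conference on Machine Learning, PMLR 139(2021); arXiv:2102.07922.
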